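# A short proof of the asymptotic formula for the mean integrated squared error of a kernel density estimator under dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mielniczuk (1997) showed that long-range dependence adds to the mean integrated squared error (MISE) of a kernel density estimator a term asymptotic to $\operatorname{Var}(\bar X_n)\int f'^2$. His theorem concerns stationary sequences with covariances regularly varying of index in $(-1,0)$ and with $f'\in\mathscr L^1\cap\mathscr L^2$. The remainder in an expansion of the bivariate densities must satisfy either a Fourier bound, finite at each lag, or a pointwise bound. We give a short proof of this theorem. One change of variables turns the effect of the kernel into a probability average, after which the two bounds become the same estimate and an elementary summation completes the argument. The kernel may be any square integrable density.

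*Keywords:* Kernel estimator; Long-range dependence; Mean integrated squared error; Difference density

## 1. Introduction

Consider a strictly stationary real sequence $X_1,X_2,\ldots$ with finite variance, covariances $r(j)=\operatorname{Cov}(X_1,X_{1+j})$ and a differentiable marginal density $f$. Suppose that each pair $(X_1,X_{1+j})$, $j\ge1$, has a density $f_j(s,t)$. Given a density $K$ and positive bandwidths $b=b_n\to0$, put $K_b=b^{-1}K(\cdot/b)$ and

$$f_n(x)=\frac1n\sum_{i=1}^nK_b(x-X_i),\qquad \operatorname{MISE}(f_n)=\int E(f_n-f)^2. \tag{1.1}$$

Write $f_n^0$ for the same estimator computed from $n$ independent observations with density $f$, and $\bar X_n$ for the sample mean. For infinite moving averages, under regularity conditions, Hall and Hart (1990) found that

$$\operatorname{MISE}(f_n)\sim\operatorname{MISE}(f_n^0)+\operatorname{Var}(\bar X_n)\int f'^2. \tag{1.2}$$

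Mielniczuk (1997) replaced the moving average structure by conditions on the remainder $h_j$ in the expansion

$$f_j(s,t)=f(s)f(t)+r(j)f'(s)f'(t)+h_j(s,t), \tag{1.3}$$

which comes from Giraitis et al. (1996).

His proof starts from a Fourier formula for the integrated variance, Lemma 4.1 of Hall and Hart (1990). The main term is transformed back by Parseval's theorem. Its limit is obtained from a theorem on almost everywhere convergence of kernel smoothers, Fatou's lemma and a separate upper bound. The remainder is estimated in the frequency domain under one condition and transformed back under the other, and the sums over lags are evaluated by Karamata's theorem. Ould Haye and Philippe (2010) adapt the same Fourier argument to cyclical long memory. We know of no other proof of the general theorem.

This note gives a direct proof. It needs neither the Hall–Hart formula nor Parseval's theorem, the almost everywhere convergence theorem or Karamata's theorem. The idea is to integrate (1.3) along the lines $s-t=z$. The kernel then merely evaluates the resulting functions of $z$ at a random point close to $0$. Thus the main term converges by continuity, and the remainder is at most a supremum norm that involves neither $K$ nor $b$. Each of Mielniczuk's two conditions bounds that norm in one line. The Fourier transform appears only in the line that uses his Fourier condition.

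The idea has precedents. For independent data, Hjort (1999, Section 2) expresses the exact MISE through the density of $X_1-X_2$, and points to earlier forms of that identity. For functions of Gaussian processes, the MISE expansion of Hall et al. (1995) contains the integrals $\int\{f_j(x,x)-f^2(x)\}\,dx$, which correspond to $z=0$. Mielniczuk himself, under his pointwise condition, reaches an equivalent form of our remainder term by Fourier inversion. Our contribution is to obtain this representation at the outset and to use it for both terms under both conditions.

Section 2 contains the complete proof, together with that of the companion result for summable covariances. Two by-products are recorded in Section 3.

## 2. Main results

Throughout, $K$ is a square integrable density and $f'\in\mathscr L^1(\mathbb R)\cap\mathscr L^2(\mathbb R)$. This includes the bounded, symmetric, compactly supported kernels of Mielniczuk (1997). Since $f'$ is integrable, $f$ is bounded, both MISEs are finite and $h_j\in\mathscr L^1(\mathbb R^2)$. Let $\kappa_j(u,v)=\iint e^{\mathrm i(us+vt)}h_j(s,t)\,ds\,dt$. The two conditions on the remainder are:

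**A1.** The integrals $\int|\kappa_j(t,-t)|\,dt$ are finite, and are $O(|r(j)|^\varepsilon)$ as $j\to\infty$.

**A2.** There is $g\in\mathscr L^2(\mathbb R)$ with $|h_j(s,t)|\le|r(j)|^\varepsilon g(s)g(t)$ for all $j,s,t$.

Finiteness in A1 is implicit in the original paper, whose proof sums these integrals from $j=1$. Theorem 1 is false without it (Remark 3.1), although (1.2) remains true (Corollary 1).

**Theorem 1** (Mielniczuk, 1997). *Let $r(j)=L(j)j^{-\theta}$, where $0<\theta<1$ and $L$ is slowly varying at infinity, and let A1 or A2 hold with some $\varepsilon>1$. Then*

$$\operatorname{MISE}(f_n)=\operatorname{MISE}(f_n^0)+\operatorname{Var}(\bar X_n)\int f'^2+o(\operatorname{Var}(\bar X_n)). \tag{2.1}$$

The only property of slow variation that we need is that $j^{-\alpha}<L(j)<j^{\alpha}$ for each $\alpha>0$ and all large $j$ (Bingham et al., 1987, Proposition 1.3.6). It gives

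$$r(j)>0\ \text{ for large } j,\qquad r(j)\to0,\qquad \sum_j r(j)=\infty. \tag{2.2}$$

**Theorem 2** (Mielniczuk, 1997). *Let $\sum_j|r(j)|<\infty$, and let A1 or A2 hold with some $\varepsilon\ge1$. Then $\operatorname{MISE}(f_n)=\operatorname{MISE}(f_n^0)+O(n^{-1})$.*

**Proof of Theorem 1.** Put

$$q(z)=\int f'(x+z)f'(x)\,dx,\qquad d_j(z)=\int h_j(x+z,x)\,dx,\qquad \delta_j=\operatorname*{ess\,sup}_z|d_j(z)|.$$

By the Cauchy–Schwarz inequality $|q|\le q(0)=\int f'^2$, and $q$ is continuous because translation is continuous in $\mathscr L^2$. The function $d_j$ is integrable, with Fourier transform $\iint e^{\mathrm itz}h_j(x+z,x)\,dx\,dz=\kappa_j(t,-t)$. The inversion formula and the Cauchy–Schwarz inequality give, respectively,

$$\delta_j\le\frac1{2\pi}\int|\kappa_j(t,-t)|\,dt\ \ \text{under A1},\qquad \delta_j\le|r(j)|^\varepsilon\int g^2\ \ \text{under A2}. \tag{2.3}$$

In both cases the $\delta_j$ are finite, and $\delta_j=o(r(j))$ since $\varepsilon>1$.

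Let $U,V$ be independent with density $K$, let $W=V-U$, and write $c_j(s,t)=f_j(s,t)-f(s)f(t)$. Then

$$\operatorname{Cov}\big(K_b(x-X_1),K_b(x-X_{1+j})\big)=\iint K_b(x-s)K_b(x-t)\,c_j(s,t)\,ds\,dt=E\,c_j(x-bU,x-bV).$$

Integrate this over $x$. Fubini's theorem applies because $\int K_b(x-s)K_b(x-t)\,dx\le\int K_b^2$ and $\iint|c_j|\le2$. By (1.3) and the shift $x\mapsto x+bV$, the integral equals $r(j)\,Eq(bW)+E\,d_j(bW)$. The estimators $f_n$ and $f_n^0$ have the same mean, and their variances differ only through these covariances. Hence, with $w_{nj}=2(n-j)/n^2$,

$$\operatorname{MISE}(f_n)-\operatorname{MISE}(f_n^0)=Eq(bW)\sum_{j=1}^{n-1}w_{nj}\,r(j)+\sum_{j=1}^{n-1}w_{nj}\,E\,d_j(bW). \tag{2.4}$$

The same weights occur in

$$v_n:=\operatorname{Var}(\bar X_n)=\frac{r(0)}n+\sum_{j=1}^{n-1}w_{nj}\,r(j).$$

As $nw_{nj}$ increases to $2$ for each fixed $j$, (2.2) shows that $nv_n\to\infty$. Also $Eq(bW)\to q(0)$ by bounded convergence. So the first term on the right of (2.4) is $v_n\int f'^2+o(v_n)$.

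Since $W$ has a density, $|E\,d_j(bW)|\le\delta_j$. For any $\eta>0$, the absolute value of the second term is therefore at most

$$\sum_{j=1}^{n-1}w_{nj}\,\delta_j\le\eta v_n+\frac2n\sum_{j=1}^\infty\big(\delta_j-\eta r(j)\big)^+.$$

The last series has only finitely many nonzero terms, so the bound is $\eta v_n+O(n^{-1})=(\eta+o(1))v_n$. As $\eta$ is arbitrary, (2.1) follows. □

**Proof of Theorem 2.** The derivations of (2.3) and (2.4) did not use the form of $r$. By (2.3), $\sum_j\delta_j<\infty$, and the right side of (2.4) is at most $2n^{-1}\sum_j\{q(0)|r(j)|+\delta_j\}$ in absolute value. □

**Remark 2.1.** (a) The function $r(j)q+d_j$ is the density of $X_1-X_{1+j}$ minus the density this difference would have under independence. Thus (2.4) is a version for dependent data of the identity in Hjort (1999).

(b) We have proved (2.1) whenever (2.2) holds and the $\delta_j$ are finite and $o(r(j))$. Mielniczuk (1997, Remark 2.2(b)) already observed that regular variation can be replaced by conditions on weighted sums of the covariances.

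## 3. Corollaries

The first corollary describes what happens when A1 is imposed only at large lags.

**Corollary 1.** *Let $r$ be as in Theorem 1, and let A1 hold with $\varepsilon>1$, except that finitely many of its integrals may be infinite. Then (2.1) holds with an additional error $o(1/(nb))$, and (1.2) is true.*

**Proof.** The density $M$ of $W$ is a convolution of two square integrable functions, so it is bounded and vanishes at infinity. For fixed $j$, dominated convergence gives

$$b\,|E\,d_j(bW)|\le\int M(z/b)\,|d_j(z)|\,dz\to0.$$

Each exceptional lag thus contributes $o(1/(nb))$ to the last sum in (2.4). The other lags are treated as before. Finally, $\operatorname{MISE}(f_n^0)\ge(nb)^{-1}\int K^2-n^{-1}\int f^2$, so the additional error is $o(\operatorname{MISE}(f_n^0))$. □

For Gaussian data no assumption beyond (2.2) is needed.

**Corollary 2.** *If $(X_i)$ is a stationary Gaussian sequence with standard normal marginals whose covariances satisfy (2.2), then (2.1) holds.*

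**Proof.** We have $|r(j)|<1$ for $j\ge1$, since otherwise $|r(kj)|=1$ for all $k$. So the densities $f_j$ exist. With $\rho=r(j)$,

$$\kappa_j(t,-t)=e^{-t^2}\big(e^{\rho t^2}-1-\rho t^2\big)\ge0,\qquad \int\kappa_j(t,-t)\,dt=\sqrt\pi\,\Big\{(1-\rho)^{-1/2}-1-\frac\rho2\Big\}. \tag{3.1}$$

Hence A1 holds with $\varepsilon=2$, and (2.3) and Remark 2.1(b) apply. □

**Remark 3.1.** The additional error in Corollary 1 cannot be omitted. Let $Y(t)$ be a centred stationary Gaussian process with covariance function $\rho(t)=(1+t^2)^{-1/4}$. Let $S\in(0,2)$ be independent of $Y$ and symmetric about $1$, with $P(S\le s)=s^{1/4}/2$ for $0\le s\le1$. Set $X_i=Y(T_i)$, where $T_1=0$ and the gaps $T_{i+1}-T_i$ are alternately $S$ and $2-S$. This sequence is strictly stationary because $S$ and $2-S$ have the same law.

Given $S$, the pair $(X_1,X_{1+j})$ is Gaussian with standard marginals and correlation strictly between $\rho(j+1)$ and $\rho(j-1)$. Hence $r(j)\sim j^{-1/2}$ and $v_n=O(n^{-1/2})$. Averaging (3.1) over $S$ shows that the integrals in A1 are finite for $j\ge2$ and are $O(r(j)^2)$. The lags $j\ge2$ therefore contribute $O(n^{-1/2})$ to (2.4).

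At lag one, the conditional variance of $X_1-X_2$ is $2(1-\rho(S))\le S^2$. For $b\le1$ it follows that

$$P(|X_1-X_2|\le b)\ge\tfrac12P(S\le b)=\tfrac14b^{1/4}.$$

Take $K$ uniform on $[-1,1]$, so that $\int K_b(x-s)K_b(x-t)\,dx\ge1/(4b)$ when $|s-t|\le b$. The integrated covariance at lag one is then at least $b^{-3/4}/16-\int f^2$. For $b=n^{-4/5}$ this lag eventually contributes at least a positive multiple of $n^{-2/5}$ to (2.4), so (2.1) fails.
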